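\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}
\title{Strong Convergence and Its Failure for Proximal Iteratively Reweighted $\ell_1$ Methods for $L^p$ Regularization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the proximal iteratively reweighted $\ell_1$ method for minimizing
$f(u)+\frac\alpha2\|u\|^2+\lambda\int|u|^p$, with $0<p<1$ and $\alpha>0$, over $L^2$ of a finite nonatomic measure space. The initial point is bounded, $f$ is bounded below, and $\nabla f$ is Lipschitz and compact into $L^\infty$. For geometrically decaying perturbations, we construct a least-squares problem and an initial point such that no subsequence of the iterates converges strongly and no weak cluster point is stationary. The construction also applies to the proximal gradient method whenever its proximal parameter exceeds $2\alpha/p$, and this threshold is sharp. We then show that the reweighted method can be repaired through its perturbation alone. If the perturbation is random on sufficiently fine partitions and its size is tied to the last step, then, under the usual step-size condition, the iterates are almost surely relatively compact and all cluster points are stationary. For convex $f$, the whole sequence then converges strongly. No Kurdyka--\L ojasiewicz property is assumed.
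\end{abstract}

\section{Introduction}

Penalties of $L^p$ type with $0<p<1$ are used to obtain controls and sources with small support \cite{IK,NW}. The model problem is
\begin{equation}\label{P}\tag{P}
\min_{u\in L^2(\Omega)}\ F(u):=f(u)+\int_\Omega g(u),\qquad g(s):=\frac\alpha2s^2+\lambda|s|^p,
\end{equation}
where $\alpha,\lambda>0$. Typically $f(u)=\frac12\|Su-y\|^2$ with a smoothing operator $S$. We call $u$ \emph{stationary} if
\begin{equation}\label{stat}
\nabla f(u)+g'(u)=0\quad\text{a.e. on }\{u\ne0\}.
\end{equation}

In $\R^n$, such problems are often solved by iteratively reweighted $\ell_1$ methods \cite{CWB,Lu}, which replace $|s|^p$ by $(|s|+\epsilon)^p$ and linearize in $|s|$. Wang, Zeng and Wang \cite{WZW} analyzed the proximal version, PIRL1, with $\epsilon^{k+1}\le\mu\epsilon^k$. They proved that all cluster points are stationary and that, under the Kurdyka--\L ojasiewicz (KL) property, the iterates converge. Their argument combines the finite identification of the support \cite{WZW19} with the technique of \cite{ABS}. Convergence results for the proximal gradient method are also available in sequence spaces \cite{BLR,HLMY}, where the iterates have finite support.

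On a nonatomic space the situation is different. The functional $F$ is not weakly lower semicontinuous, bounded sequences may oscillate, and the support need not be identified in finitely many steps. The closest results we know concern the proximal gradient method and are due to Natemeyer and Wachsmuth \cite{NW}; see \cite{KW} for a survey. They show that weak cluster points satisfy a convexified optimality condition. They obtain strong convergence of subsequences when the step size confines the nonzero values to the region where $g$ is convex. For the proximal parameter $\beta$ used below, this means $\beta\le2\alpha/p$. Since descent requires $\beta>L_f+\alpha$, where $L_f$ is the Lipschitz constant of $\nabla f$, this excludes small $\alpha$.

This leaves two questions. Do these methods really lose stationarity in the limit, or is the convexification an artifact of the proofs? And can strong convergence be obtained for every $\alpha>0$? We answer both under Assumption~\ref{ass}, whose main requirement is that $\nabla f$ be compact into $L^\infty$.

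\begin{itemize}
\item \emph{Stationarity can be lost at every cluster point} (Theorem~\ref{thm.neg}). There are a least-squares loss and an initial point for which PIRL1, with geometric perturbations, has no strongly convergent subsequence and no stationary weak cluster point. The same holds for the proximal gradient method for every $\beta>2\alpha/p$, so the restriction above is sharp (Corollary~\ref{cor}). Four observations already suffice to destroy the uniqueness of limit points.
\item \emph{A different choice of $\epsilon^k$ restores convergence} (Theorem~\ref{thm.pos}). Let $\epsilon^k$ be random on sufficiently fine partitions, with size tied to the last step, and let $\beta>(L_f+\alpha)/2$. Then, from every bounded initial point, the PIRL1 iterates are almost surely relatively compact and all cluster points are stationary. The loss may be nonconvex. If it is convex, the whole sequence converges. We need no KL property, no lower bound on $\alpha>0$, and no condition on the level sets of $\nabla f(u)$.
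\end{itemize}

Both results turn on the part of $\Omega$ where the iterates take values in the concave region of $g$. The counterexample keeps a set of positive measure there and renews it on finer and finer scales. It borrows an idea of Park and Pego \cite{PP}, who showed for a nonlocal gradient flow that small masses leaving an unstable branch at late times can drive a solution along a continuum of equilibria. The positive result shows that noise empties the concave region. Noise is a classical means of avoiding unstable points \cite{Pem}, and saddle avoidance for damped reweighted methods in $\R^n$ is proved in \cite{BHWY}. Here noise is used to obtain compactness.

\subsection{Notation}
Throughout, $\Omega$ is a finite nonatomic measure space, $|E|$ is the measure of $E$, and $\|\cdot\|$ is the norm of $L^2(\Omega)$ or of the Hilbert space at hand. The letter $C$ denotes constants that may change from line to line. For a sequence, $\Delta X^k:=X^{k+1}-X^k$. Put
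\[
s_0:=\big(\lambda p(1-p)/\alpha\big)^{1/(2-p)},\qquad c_*:=g'(s_0).
\]
On $(0,\infty)$ we have $g'''>0$, and $g'$ decreases on $(0,s_0]$ and increases on $[s_0,\infty)$. For $c\ge c_*$, the positive solutions of $g'(s)=c$ are denoted by $s_-(c)\le s_0\le s_+(c)$.

\section{Proximal iteratively reweighted $\ell_1$ method}

Algorithm~\ref{alg} is the method of \cite{WZW} for the smooth part $f+\frac\alpha2\|\cdot\|^2$, with sums replaced by integrals and with the update of $\epsilon^k$ left open.

\begin{algorithm}[H]
\caption{PIRL1 in $L^2(\Omega)$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\beta>0$ and $u^0$.
\FOR{$k=0,1,\dots$}
\STATE Choose $\epsilon^k\in L^\infty(\Omega)$ with $\operatorname{ess\,inf}\epsilon^k>0$, and set $w^k=p(|u^k|+\epsilon^k)^{p-1}$.
\STATE $u^{k+1}\gets\operatorname{argmin}_u\big\{\langle\nabla f(u^k)+\alpha u^k,u-u^k\rangle+\frac\beta2\|u-u^k\|^2+\lambda\int_\Omega w^k|u|\big\}$.
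\ENDFOR
\end{algorithmic}
\end{algorithm}

The \emph{proximal gradient method} (PG) is obtained by replacing $w^k|u|$ with $|u|^p$ in the subproblem. It is the method of \cite{NW} with parameter $\beta-\alpha$.

\begin{assumption}\label{ass}
The initial point lies in $L^\infty(\Omega)$. The function $f$ is bounded below, and $\nabla f$ is Lipschitz on $L^2(\Omega)$ with constant $L_f$. Moreover, $\nabla f$ maps bounded subsets of $L^2(\Omega)$ into relatively compact subsets of $L^\infty(\Omega)$.
\end{assumption}

The conditions on $f$ hold for $\frac12\|Su-y\|^2$ whenever $S^*$ is compact into $L^\infty$. An example is the solution operator of the Dirichlet problem for $-\Delta$ on a bounded Lipschitz domain of dimension at most three.

\subsection{Basic properties}

Write $c^k:=-\nabla f(u^k)$, $\sigma_0:=0$ and $\sigma_k:=\|u^k-u^{k-1}\|$. The subproblem is solved pointwise by soft thresholding, so
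\begin{gather}
|u^{k+1}|=\max\big\{0,\ |u^k+(c^k-\alpha u^k)/\beta|-\lambda w^k/\beta\big\},\label{soft}\\
\beta\Delta u^k+\alpha u^k+\lambda w^k\sign(u^{k+1})=c^k\quad\text{on }\{u^{k+1}\ne0\}.\label{opt}
\end{gather}
Until the end of Section~\ref{sec.pos}, the parameters of PIRL1 satisfy
\begin{equation}\label{par}
\hat\beta:=\beta-\frac{L_f+\alpha}2>0,\qquad 0<\mu<1,\qquad 0<\kappa\le\frac{\hat\beta}{2\lambda|\Omega|}.
\end{equation}
We set
\[
\rho_k:=\big(\kappa(\mu^k+\sigma_k^2)\big)^{1/p},\qquad F^0:=F(u^0)+\frac{\hat\beta}{2(1-\mu)}.
\]
The first proposition adapts arguments from \cite{WZW,WZW19}.

\begin{proposition}\label{prop.basic}
Let Assumption~\ref{ass} and \eqref{par} hold, and let $\epsilon^k\le\rho_k$ for all $k$. There are constants $M,a_0>0$, independent of the choice of $\{\epsilon^k\}$, with the following properties.
\begin{enumerate}
\item[(a)] $F(u^k)\le F^0$, and $\sum_k\sigma_k^2$, $\sum_k\rho_k$, $\|u^k\|_\infty$ and $\|c^k\|_\infty$ are at most $M$.
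\item[(b)] For all large $k$, $|u^k|\ge a_0$ on $\{u^{k+1}\ne0\}$.
\item[(c)] There is a measurable $\chi:\Omega\to\{-1,0,1\}$ such that, almost everywhere,
\begin{equation}\label{S}
\sign u^k=\chi\ \text{ eventually},\qquad \Delta u^k\to0,\qquad c^k-g'(u^k)\to0\ \text{ on }A:=\{\chi\ne0\}.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $F(u,\epsilon)$ be $F(u)$ with $|u|^p$ replaced by $(|u|+\epsilon)^p$. The descent lemma, the concavity of $s^p$ and the $\beta$-strong convexity of the subproblem give $F(u^{k+1},\epsilon^k)\le F(u^k,\epsilon^k)-\hat\beta\sigma_{k+1}^2$. Since $|u|^p\le(|u|+\epsilon)^p\le|u|^p+\epsilon^p$,
\[
F(u^{k+1})+\hat\beta\sigma_{k+1}^2\le F(u^k)+\lambda|\Omega|\rho_k^p\le F(u^k)+\tfrac{\hat\beta}2(\mu^k+\sigma_k^2).
\]
Summation yields $F(u^k)+\frac{\hat\beta}2\sum_{j\le k}\sigma_j^2\le F^0$. This bounds $\sum\sigma_k^2$ and $\sum\rho_k^p$, hence also $\sum\rho_k$. It bounds $\|u^k\|$ because $\alpha>0$, and so it bounds $\|c^k\|_\infty$. By \eqref{soft}, $|u^{k+1}|\le|1-\alpha/\beta|\,|u^k|+C$, and $|1-\alpha/\beta|<1$.

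(b) By \eqref{opt} and (a), $w^k\le C$ on $\{u^{k+1}\ne0\}$. Thus $|u^k|+\epsilon^k\ge2a_0$ there for a constant $a_0>0$, and $\epsilon^k\le a_0$ for large $k$.

(c) By (b), the supports eventually decrease to a set $A$, and $|u^k|\ge a_0$ on $A$ for large $k$. By (a), $\sum_k|\Delta u^k|^2<\infty$ almost everywhere. Hence the sign is eventually constant almost everywhere, and the last claim follows from \eqref{opt}.
\end{proof}

\subsection{A criterion for strong convergence}

By \eqref{S}, the compact sequence $\{c^k\}$ asymptotically determines $|u^k|$ up to the choice between $s_-$ and $s_+$. Oscillation can enter only through this choice.

\begin{proposition}\label{prop.crit}
Let Assumption~\ref{ass} hold. Let $\{u^k\}$ be any sequence that is bounded in $L^\infty$ and satisfies \eqref{S} with $c^k=-\nabla f(u^k)$. Suppose that
\begin{equation}\label{crit}
\big|\{0<|u^k|\le s_0-\delta\}\big|\to0\quad\text{for every }\delta>0.
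\end{equation}
Then $\{u^k\}$ is relatively compact in $L^2$. Each cluster point $u^*$ is stationary, has sign $\chi$, and satisfies $|u^*|\ge s_0$ on $A$. If $f$ is convex, then $\{u^k\}$ converges in $L^2$ and almost everywhere.
\end{proposition}

\begin{proof}
Let $h(t):=s_+(\max\{t,c_*\})$. The function $s\mapsto h(g'(s))-s$ is continuous on $(0,\infty)$ and vanishes on $[s_0,\infty)$. By \eqref{S} and \eqref{crit}, $u^k-\chi h(|c^k|)\to0$ in measure, and therefore in $L^2$. Since $\{c^k\}$ is relatively compact in $L^\infty$, the sequence $\{u^k\}$ is relatively compact in $L^2$. Its cluster points have the form $u^*=\chi h(|c^*|)$ with $c^*=-\nabla f(u^*)$. Passing to the limit in \eqref{S} along an a.e.\ convergent subsequence gives \eqref{stat}.

Let $f$ be convex, and let $u^*,v^*$ be cluster points. Both vanish outside $A$, so
\[
\langle\nabla f(u^*)-\nabla f(v^*),u^*-v^*\rangle+\int_A\big(g'(u^*)-g'(v^*)\big)(u^*-v^*)=0.
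\]
The first term is nonnegative. The functions $u^*$ and $v^*$ have the same sign and modulus at least $s_0$ on $A$, so the integrand is positive wherever they differ. Hence $u^*=v^*$.

It follows that $c^k\to c^*$ in $L^\infty$. For a.e.\ $\omega\in A$, the cluster points of $u^k(\omega)$ form an interval, because $\Delta u^k(\omega)\to0$. They all solve $g'(s)=c^*(\omega)$, which has at most two solutions. Thus $u^k(\omega)$ converges.
\end{proof}

\section{The uniqueness of limit points under random perturbations}\label{sec.pos}

Let $\mathcal K$ be the closure in $L^\infty$ of $\{-\nabla f(u):F(u)\le F^0\}$. This set is compact and depends only on the data. For each $n\ge1$, fix a finite partition $\mathcal P_n$ of $\Omega$ into cells of positive measure, on each of which every member of $\mathcal K$ has essential oscillation at most $n^{-3}$. Such a partition is obtained from a finite net of $\mathcal K$. Split each cell $Q\in\mathcal P_n$ into finitely many \emph{pieces} of measure at most $|Q|/n$. For example, if $\Omega$ is a cube and $\mathcal K$ is bounded in $C^{0,\gamma}$, one can use uniform grids with mesh sizes of order $n^{-3/\gamma}$ and $n^{-1-3/\gamma}$.

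For $k\ge0$ and $n\ge1$, let $\xi_{k,n}$ be a random function that is constant on each piece. All of its values, over all $k$ and $n$, are independent and uniform on $[\frac12,1]$. We choose
\begin{equation}\label{rule}
n_k:=\lceil1/\rho_k\rceil,\qquad\epsilon^k:=\xi_{k,n_k}/n_k.
\end{equation}
Only one of these functions is drawn at each iteration. Since $\epsilon^k\le\rho_k$, Proposition~\ref{prop.basic} applies to every realization. In particular, $n_k\to\infty$.

The next lemma shows that few points can remain in the concave region for $N_k:=\lceil\log^2n_k\rceil$ steps. The difficulty is that the later gradients and perturbation sizes react to the noise. We handle this by a union bound over all their possible values.

\begin{lemma}\label{lem.escape}
Let Assumption~\ref{ass}, \eqref{par} and \eqref{rule} hold, and fix $\delta\in(0,s_0)$. Let $E_k(\delta)$ be the set of $\omega$ for which the numbers $u^i(\omega)$, $k+1\le i\le k+N_k+1$, have the same sign and have modulus in $[a_0,s_0-\delta]$. Then $|E_k(\delta)|\to0$ almost surely.
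\end{lemma}

\begin{proof}
Put $T(v;c,e):=v+\big(c-\alpha v-\lambda p(v+e)^{p-1}\big)/\beta$. For $v\in[a_0,s_0-\delta]$ and $0\le e\le\delta/2$, this map is uniformly Lipschitz in $(c,e)$. Moreover, for some $a_1>0$,
\begin{equation}\label{expand}
\partial_vT=1-g''(v+e)/\beta\ge1+a_1.
\end{equation}

Fix $k$ and condition on all $\xi_{i,m}$ with $i\ne k$. This determines $u^k$, $n:=n_k$ and $N:=N_k$. A \emph{scenario} is a list $\pi=(\gamma_i,m_i)_{i=k+1}^{k+N}$ with
\[
\gamma_i\in n^{-3}\mathbb Z\cap[-M-1,M+1],\qquad m_i\in\big(\mathbb N\cap[2/\delta,n^3]\big)\cup\{\infty\}.
\]
There are at most $(Cn^6)^N=\exp(O(\log^3n))$ scenarios. Put $e_i:=\xi_{i,m_i}/m_i$, with $e_i:=0$ if $m_i=\infty$. Let $I_\pi(\omega)$ be the set of first terms of sequences $v_{k+1},\dots,v_{k+N+1}$ in $[a_0,s_0-\delta]$ such that
\[
\big|v_{i+1}-T(v_i;\gamma_i,e_i(\omega))\big|\le C_1n^{-3}\qquad(k+1\le i\le k+N).
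\]
The constant $C_1$ is fixed below. Applying \eqref{expand} backwards to two such sequences gives
\[
\operatorname{diam}I_\pi(\omega)\le s_0(1+a_1)^{-N}+2C_1n^{-3}/a_1\le n^{-2}
\]
once $n$ exceeds a deterministic constant.

The sets $I_\pi(\omega)$ do not depend on $\xi_{k,n}$. By \eqref{soft}, $|u^{k+1}(\omega)|$ is a nondecreasing function of $\xi_{k,n}(\omega)$. Where it is positive, its derivative is at least $\lambda p(1-p)(M+1)^{p-2}/(\beta n)$. So it lies in $I_\pi(\omega)$ with conditional probability at most $C/n$. For $Q\in\mathcal P_n$, let
\[
X_{Q,\pi}:=\big|\{\omega\in Q:|u^{k+1}(\omega)|\in I_\pi(\omega)\}\big|.
\]
This is a sum of independent contributions from the pieces of $Q$, and its mean is at most $C|Q|/n$. By Hoeffding's inequality, it exceeds its mean by $n^{-1/4}|Q|$ with probability at most $e^{-2\sqrt n}$.

Call $Q$ \emph{bad} if $X_{Q,\pi}>2n^{-1/4}|Q|$ for some $\pi$. By the union bound, there is a deterministic $\bar n$ such that each cell is bad with conditional probability at most $1/n$ when $n\ge\bar n$. Let $Y_k$ be the total measure of the bad cells if $n_k\ge\bar n$, and let $Y_k=0$ otherwise. Then
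\[
\sum_k\mathbb EY_k\le|\Omega|\,\mathbb E\sum_k\rho_k\le|\Omega|M,
\]
so $Y_k\to0$ almost surely.

Finally, take a realization and $k$ so large that $n_i\ge\max\{\bar n,2/\delta\}$ for all $i\ge k$. Given $Q\in\mathcal P_n$, choose admissible $\gamma_i$ with $|c^i-\gamma_i|\le2n^{-3}$ a.e.\ on $Q$. Let $m_i=n_i$ if $n_i\le n^3$, and $m_i=\infty$ otherwise, so that $|\epsilon^i-e_i|\le n^{-3}$. On $E_k(\delta)$, equation \eqref{opt} reads $|u^{i+1}|=T(|u^i|;\pm c^i,\epsilon^i)$. If $C_1$ is large in terms of the Lipschitz constant of $T$, then almost every point of $E_k(\delta)\cap Q$ is counted by one of the two scenarios $(\gamma_i,m_i)_i$ and $(-\gamma_i,m_i)_i$. Therefore
\[
|E_k(\delta)|\le Y_k+4n_k^{-1/4}|\Omega|\to0.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm.pos}
Let Assumption~\ref{ass} and \eqref{par} hold, and let $\{u^k\}$ be generated by Algorithm~\ref{alg} with the rule \eqref{rule}. The following statements hold almost surely.
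\begin{enumerate}
\item[(i)] The sequence is relatively compact in $L^2(\Omega)$. Every weak cluster point is a strong cluster point, is stationary, and has modulus at least $s_0$ on its support.
\item[(ii)] If $f$ is convex, the whole sequence converges in $L^2(\Omega)$ and almost everywhere.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a realization for which Lemma~\ref{lem.escape} holds for all rational $\delta$. By Proposition~\ref{prop.crit}, it suffices to prove \eqref{crit}. Suppose that it fails. Since the supports decrease to $A$, there are a rational $\delta\in(0,s_0/3)$ and infinitely many $k$ with
\[
\big|\{\omega\in A:|u^k|\le s_0-3\delta\}\big|\ge2\delta.
\]
By Egorov's theorem, the two limits in \eqref{S} are uniform on a set $A'\subset A$ with $|A\setminus A'|\le\delta$. For the indices $k$ above, the set $B_k:=\{\omega\in A':|u^k|\le s_0-3\delta\}$ has measure at least $\delta$.

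Let $2\eta:=g'(s_0-3\delta)-g'(s_0-2\delta)>0$. On the compact set $\mathcal K$, the identity map from the $L^2$ metric to the $L^\infty$ metric is uniformly continuous. Hence there is $\ell>0$ such that $\|u^j-u^k\|\le\ell$ implies $\|c^j-c^k\|_\infty\le\eta$. Define
\[
l:=\sup\Big\{j\ge k:\sum_{i=k+1}^j\sigma_i\le\ell\Big\}\in\mathbb N\cup\{\infty\}.
\]

We claim that, for large $k$,
\begin{equation}\label{stay}
\sign u^j=\chi\quad\text{and}\quad a_0\le|u^j|\le s_0-2\delta\qquad\text{on }B_k,\quad k\le j\le l.
\end{equation}
The sign and the lower bound follow from Proposition~\ref{prop.basic}(b) and the uniform smallness of the steps. Suppose that $j\le l$ is the first index with $|u^j(\omega)|>s_0-2\delta$. Then $|u^j(\omega)|<s_0$, so $g'(|u^j(\omega)|)-g'(|u^k(\omega)|)\le-2\eta$. But this difference equals $\chi(\omega)(c^j-c^k)(\omega)+o(1)\ge-\eta-o(1)$, uniformly on $A'$. This proves \eqref{stay}.

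If some $j\ge k$ satisfied $j+N_j+1\le l$, then \eqref{stay} would give $B_k\subset E_j(\delta)$. Lemma~\ref{lem.escape} excludes this for large $k$. Thus $l$ is finite, and $l-j\le1+\log^2n_j$ for $k\le j\le l$. Since $\kappa\sigma_j^2\le\rho_j^p\le(2/n_j)^p$ for large $j$, we obtain
\[
\sigma_j\le C\exp\big(-\tfrac p2\sqrt{l-j}\big)\qquad(k\le j\le l).
\]
With $\bar\sigma_k:=\sup_{j>k}\sigma_j$, it follows that
\[
\ell<\sum_{j=k+1}^{l+1}\sigma_j\le\bar\sigma_k+\sum_{i=0}^\infty\min\big\{\bar\sigma_k,\ Ce^{-p\sqrt i/2}\big\}.
\]
The right-hand side tends to zero as $k\to\infty$, a contradiction.
\end{proof}

\section{Failure of convergence for the standard methods}\label{sec.neg}

In this section, \emph{the method} is one of the following:
\begin{itemize}
\item PIRL1 with $\beta>\alpha/2$ and $\epsilon^k\equiv\epsilon_k:=\mu^k\epsilon_0$, where $0<\mu<1$;
\item PG with $\beta>2\alpha/p$, in which case we set $\epsilon_k:=0$.
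\end{itemize}

\begin{theorem}\label{thm.neg}
Fix $p\in(0,1)$, $\alpha,\lambda>0$, one of the two methods with its parameters $\beta$ and $\mu$, and any $L>0$. There exist a bounded interval $\Omega$, a Hilbert space $H$, an operator $S:L^2(\Omega)\to H$ with $\|S\|^2\le L$ and $S^*$ compact into $L^\infty(\Omega)$, a vector $y\in H$, a point $u^0\in L^\infty(\Omega)$ and, for PIRL1, a number $\epsilon_0>0$, such that the following holds for $f(u)=\frac12\|Su-y\|^2$.
\begin{enumerate}
\item[(i)] The iterates are bounded in $L^\infty$, no subsequence converges in $L^2$, and no weak cluster point is stationary.
\end{enumerate}
There are also data of this kind with $\dim H=4$ such that
\begin{enumerate}
\item[(ii)] the strong cluster points form a simple closed curve, so the iterates do not converge even weakly.
\end{enumerate}
\end{theorem}

Since $L$ is arbitrary, the usual step-size conditions can be met. We will prescribe a slowly rotating sequence that solves the iteration up to a small defect. The defect is then cancelled exactly by small sets on which the iterates stay near the branch $s_-$ and drop to zero at prescribed times.

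Let $K$ be a large number, chosen last, and put $t_k:=k+K$. For PIRL1, choose $\epsilon_0=\epsilon_0(K)$ so that $\epsilon_k\le t_k^{-2}$ for all $k$. Constants in this section do not depend on $k$ or $K$. A sequence in a normed space is called \emph{negligible} if
\[
\|X^k\|\le Ct_k^{-1/16}\quad\text{and}\quad\|\Delta X^k\|\le Ct_k^{-17/16}.
\]

\subsection{Scalar orbits}

Both methods compute $u^{k+1}(\omega)$ from $u^k(\omega)$ and $c^k(\omega)$. A real sequence that obeys this scalar update for given numbers $c^k$ is an \emph{orbit with forcing} $c^k$.

For PG we use the standard description of the scalar proximal map (see, e.g., \cite{BLR,NW}). Put
\[
s_\beta:=\big(2\lambda(1-p)/\beta\big)^{1/(2-p)},\qquad b_\beta:=\beta s_\beta+\lambda ps_\beta^{p-1}.
\]
Nonzero outputs have modulus at least $s_\beta$. The step from $v$ with forcing $c$ gives $0$ if $|(\beta-\alpha)v+c|<b_\beta$. If $(\beta-\alpha)v+c>b_\beta$, it gives the unique $v'>s_\beta$ with $\beta v'+\lambda p(v')^{p-1}=(\beta-\alpha)v+c$. Note that $s_\beta<s_0$ if and only if $\beta>2\alpha/p$.

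Let $\underline s:=0$ for PIRL1 and $\underline s:=s_\beta$ for PG. For $v,v'>\underline s$, the step from $v$ leads to $v'$ exactly when $c=G(v,v',\epsilon)$, where
\[
G(v,v',\epsilon):=\beta(v'-v)+\alpha v+\begin{cases}\lambda p(v+\epsilon)^{p-1}&\text{for PIRL1},\\ \lambda p(v')^{p-1}&\text{for PG}.\end{cases}
\]
Near the points $(v',c,\epsilon)=(v,g'(v),0)$ with $\underline s<v<s_0$, this equation defines a smooth \emph{backward map} $v=B(v',c,\epsilon)$. At those points $B=v$, and
\begin{equation}\label{back}
\partial_{v'}B=\frac{\beta}{\beta-g''(v)}\ \text{ for PIRL1},\qquad\partial_{v'}B=1+\frac{g''(v)}{\beta-\alpha}\ \text{ for PG}.
\end{equation}
Both numbers lie in $(0,1)$. So the branch $s_-$ attracts backwards in time.

\begin{lemma}\label{lem.track}
Let $V^k$ lie in a fixed compact subinterval of $(\underline s,s_0)$, with $|\Delta V^k|\le C/t_k$ and $|\Delta^2V^k|\le C/t_k^2$. Let $D^k$ be negligible. For large $K$, there is an orbit $v^k$ with forcing $g'(V^k)+D^k$ such that $v^k-V^k$ is negligible. The bounds depend only on the interval and on the constants in the hypotheses.
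\end{lemma}

\begin{proof}
Let $\Psi(e,d,\epsilon;V):=B(V+e,g'(V)+d,\epsilon)-V$. Then $\Psi(0,0,0;V)=0$. For small $(e,d,\epsilon)$, uniformly in $V$, we have $|\partial_e\Psi|\le\vartheta<1$ and $|\partial_V\Psi|\le C(|e|+|d|+|\epsilon|)$. The error $E^k=v^k-V^k$ must solve
\[
E^k=\Psi(E^{k+1}+\Delta V^k,D^k,\epsilon_k;V^k).
\]
For suitable $C_2$ and large $K$, the right-hand side is a contraction, in the supremum norm, of the set of sequences with $|E^k|\le C_2t_k^{-1/16}$. Subtracting consecutive equations for its fixed point gives
\[
|\Delta E^k|\le\vartheta|\Delta E^{k+1}|+C\big(|\Delta^2V^k|+|\Delta D^k|+\epsilon_k+t_k^{-1/16}|\Delta V^k|\big)\le\vartheta|\Delta E^{k+1}|+Ct_k^{-17/16}.
\]
Iterating this inequality proves the claim.
\end{proof}

The orbit is a limit of Picard iterates, so it depends measurably on any parameter on which $V^k$ and $D^k$ depend measurably. We next construct orbits that vanish at a prescribed time.

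\begin{lemma}\label{lem.fuse}
There are $\bar z,\bar c,\eta>0$ and numbers $\nu_i\ge0$ with $\sum_{i\ge0}\nu_i\le\bar z/10$ such that the following holds. Suppose that $|c^k-\bar c|\le\eta$ and $\epsilon_k\le\eta$ for all $k$. For every $j\ge1$, there is an orbit $z^k_j$ with forcing $c^k$, depending continuously on $c^0,\dots,c^{j-1}$, such that
\begin{gather*}
z_j^k=0\quad(k\ge j),\qquad|z_j^k-\bar z|\le\bar z/10\quad(k<j),\\
|z_j^k-z_j^{k+1}|\le\nu_{j-k-2}+C\sup_{i\ge k}\big(|\Delta c^i|+\epsilon_i\big)\quad(k\le j-2).
\end{gather*}
\end{lemma}

\begin{proof}
We find an interval $Z=[\bar z-a,\bar z+a]\subset(\underline s,s_0)$ and $\vartheta<1$ with $2a\le(1-\vartheta)\bar z/10$. With $\bar c:=g'(\bar z)$ and $\eta$ small, it will have two properties for all admissible $c$ and $\epsilon$:
\begin{itemize}
\item $B(\cdot,c,\epsilon)$ maps $Z$ into itself with Lipschitz constant $\vartheta$;
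\item the steps from $\bar z-a$ and from $0$ both lead to $0$.
\end{itemize}

For PIRL1, take $a=\bar z/40$ and $\vartheta=\frac12$. Take $\bar z$ so small that $T(v):=v+(\bar c-g'(v))/\beta$ has derivative greater than $40$ on $Z$. Since $T(\bar z)=\bar z$, we get $T(\bar z-a)<0$ and $T(\bar z+a)>2\bar z$. These inequalities persist for small $\eta$, and $B$ is the inverse of the perturbed map $T$. As $c>\alpha(\bar z-a)$, formula \eqref{soft} sends $\bar z-a$ to $0$. It also sends $0$ to $0$, because $\lambda p\epsilon^{p-1}>c$ for small $\eta$.

For PG, $B(v',c)=v'+(g'(v')-c)/(\beta-\alpha)$. Its derivative at $s_\beta$ is $\beta(1-p/2)/(\beta-\alpha)\in(0,1)$, so near $s_\beta$ it lies in $(0,\vartheta]$ for a fixed $\vartheta<1$. Take $\bar z>s_\beta$ close to $s_\beta$, and $a=\frac{1+\vartheta}2(\bar z-s_\beta)$. The first property holds because $\bar z$ is a fixed point of the contraction $B(\cdot,\bar c)$. Moreover, $s_\beta<\bar z-a<B(s_\beta,\bar c)$. The inequality $v<B(s_\beta,c)$ is equivalent to $(\beta-\alpha)v+c<b_\beta$, which gives the second property.

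Now set $z_j^{j-1}:=\bar z-a$ and $z_j^k:=B(z_j^{k+1},c^k,\epsilon_k)$ for $k\le j-2$. Then $|z_j^{j-2}-z_j^{j-1}|\le2a$. For $k\le j-3$,
\[
|z_j^k-z_j^{k+1}|\le\vartheta|z_j^{k+1}-z_j^{k+2}|+C(|\Delta c^k|+\epsilon_k).
\]
The assertion follows with $\nu_i=2a\vartheta^i$.
\end{proof}

\subsection{Cancelling a negligible defect}

\begin{lemma}\label{lem.real}
Fix $S_0:L^2(\Omega_0)\to H_0$, with $S_0^*$ compact into $L^\infty(\Omega_0)$, and $y_0\in H_0$. Suppose that for all large $K$ there are $r^k\in H_0$ and uniformly bounded functions $u^k$ on $\Omega_0$ such that
\begin{itemize}
\item $\|r^k\|\le C$ and $\|\Delta r^k\|\le C/t_k$;
\item $u^k$ is almost everywhere an orbit with forcing $-S_0^*r^k$;
\item the defect $e^k:=r^k-(S_0u^k-y_0)$ is negligible.
\end{itemize}
For large $K$, there are an interval $\Omega_1$, an operator $S:L^2(\Omega_0\sqcup\Omega_1)\to\R\oplus H_0$, a vector $y$, and uniformly bounded extensions of $u^k$ that are exactly the iterates of the method for $f=\frac12\|S\cdot-y\|^2$. The operator $S^*$ is compact into $L^\infty$, $\|S\|\le\|S_0\|+o(1)$ as $K\to\infty$, and $u^k\to0$ in $L^2(\Omega_1)$.
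\end{lemma}

\begin{proof}
The interval $\Omega_1$ is divided into intervals $I_j$ of lengths $m_j$, $j\ge1$. For vectors $v_j\in H_0$, set
\[
Su:=\Big(\int_{\Omega_1}u,\ \ S_0(u|_{\Omega_0})+\sum_jv_j\int_{I_j}u\Big),\qquad y:=(\bar c,y_0).
\]
Let $\Lambda_k:=t_k^{-1/32}$. We want $Su^k-y=(\Lambda_k-\bar c,r^k)$. The forcing is then $-S_0^*r^k$ on $\Omega_0$, and on $I_j$ it is
\[
c_j^k:=\bar c-\Lambda_k-\langle v_j,r^k\rangle.
\]
On $I_j$, let $u^k$ be the orbit $z_j^k$ of Lemma~\ref{lem.fuse} for this forcing. With $P_j:=m_jv_j$, it remains to solve
\[
\sum_{j>k}m_jz_j^k=\Lambda_k,\qquad\sum_{j>k}P_jz_j^k=e^k\qquad(k\ge0).
\]
For summable $(m_j,P_j)$, both sides tend to zero as $k\to\infty$. So the system is equivalent to its differenced form
\begin{equation}\label{fix}
(m_{k+1},P_{k+1})=\frac1{z_{k+1}^k}\Big[(d_k,-\Delta e^k)-\sum_{j\ge k+2}(m_j,P_j)(z_j^k-z_j^{k+1})\Big],
\end{equation}
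where $d_k:=\Lambda_k-\Lambda_{k+1}\asymp t_k^{-33/32}$.

Choose $C_3$ so that $\|\Delta e^k\|\le d'_k:=C_3t_k^{-17/16}$. Let $\mathcal X$ be the set of sequences with
\[
\frac{d_k}{2\bar z}\le m_{k+1}\le\frac{2d_k}{\bar z},\qquad\|P_{k+1}\|\le\frac{2d_k'}{\bar z}\qquad(k\ge0).
\]
It is convex, and it is compact in the product of the weak topologies. On $\mathcal X$ we have $\|v_j\|\le Ct_j^{-1/32}$. Hence, for large $K$,
\[
|c_j^k-\bar c|\le\eta,\qquad\sup_{i\ge k}\big(|\Delta c_j^i|+\epsilon_i\big)\le CK^{-1/32}/t_k,
\]
and Lemma~\ref{lem.fuse} applies. Let $\bar d_k$ denote either $d_k$ or $d'_k$. It is decreasing, and $\sum_{j\ge k}\bar d_j\le Ct_k\bar d_k$. Therefore
\[
\sum_{j\ge k+2}\frac{2\bar d_{j-1}}{\bar z}\,|z_j^k-z_j^{k+1}|\le\Big(\frac15+CK^{-1/32}\Big)\bar d_k\le\frac{\bar d_k}4.
\]
Since $z_{k+1}^k\in[0.9\bar z,1.1\bar z]$, the right-hand side of \eqref{fix} maps $\mathcal X$ into itself. This map is continuous, because each $z_j^k$ depends continuously on finitely many numbers $\langle P_j,r^i\rangle/m_j$ and the series converge uniformly. The Schauder--Tychonoff theorem gives a solution of \eqref{fix}.

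Finally, $S^*(a,r)=a+\langle v_j,r\rangle$ on $I_j$, and $v_j\to0$. So $S^*$ is compact into $L^\infty$. The remaining claims follow from $\sum_{j>k}m_j\le Ct_k^{-1/32}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.neg}}

Let $J=(0,2\pi)$ carry normalized Lebesgue measure, and write $\widehat V_n$ for Fourier coefficients. We take $\Omega_0:=J\sqcup(J\times[0,1])$. The first part, with variable $\phi$, is the \emph{ring}. The second, with variables $(\phi,x)$, is the \emph{strip}. Put $\theta_k:=\log t_k$.

The ring carries a rotating profile on the branch $s_-$. Each point of the strip reaches $s_0$ once per revolution and then chooses anew between $s_-$ and $s_+$. A passage from the attracting to the repelling branch is known in the theory of slow--fast systems as a canard \cite{BCDD}.

\medskip\noindent\emph{Step 1: the profile on the ring.}
Let $V(\psi):=s_-(c_0-c_1\cos\psi)$, where $c_1>0$ and $c_0-c_1>c_*$. Choose $c_0+c_1$ so close to $c_*$ that $V>\underline s$ and $|g''(V)|\le L/4$. Integration by parts gives $\widehat V_1\ge2c_1/L$. We also need the bound
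\begin{equation}\label{four}
\widehat V_n\ge(\lambda p/c_0)^{1/(1-p)}\big(c_1/(2c_0)\big)^{|n|}\qquad(n\in\mathbb Z).
\end{equation}
To see this, note that $V$ is the smallest positive solution of
\[
V=(\lambda p/c_0)^{1/(1-p)}\Big(1-\frac{c_1\cos\psi+\alpha V}{c_0}\Big)^{-1/(1-p)}.
\]
It is therefore the increasing limit of the fixed-point iterates starting at $0$. For each iterate the fraction has modulus less than $1$, so the binomial series converges uniformly. All its coefficients are at least $1$. By induction, every iterate has nonnegative Fourier coefficients. From the first iterate on, the term $(c_1\cos\psi/c_0)^{|n|}$ gives the bound \eqref{four}, which passes to the limit.

\medskip\noindent\emph{Step 2: the mean profile on the strip.}
Since $g''(s_0)=0<g'''(s_0)$, there is an increasing analytic function $Y$ near $0$ with $Y(0)=s_0$ and $g'(Y(z))=c_*+z^2$. Write $Y(z)=Y_e(z^2)+Y_o(z)$, with $Y_e$ analytic and $Y_o$ odd. For small $b>0$, put
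\[
W(\psi):=Y_e\big(b(1-\cos\psi)\big).
\]
As $b\to0$, this function extends holomorphically to arbitrarily wide strips around the real axis. By \eqref{four}, we can fix $b$ so small that $\sum_n|\widehat W_n/\widehat V_n|<\infty$. Let $\mathcal M$ be the periodic convolution with multipliers $\widehat W_n/\widehat V_n$. It is self-adjoint on $L^2(J)$ and bounded on $L^\infty(J)$, and
\begin{equation}\label{mirror}
\mathcal M\,V(\theta-\cdot)=W(\theta-\cdot)\quad\text{for all }\theta.
\end{equation}
We also take $b$ so small that $Y(-\sqrt{2b})>\underline s$, that $\tau:=(c_1\widehat V_1+b\widehat W_1)^{-1/2}$ is well defined, and that
\begin{equation}\label{norm}
\tau^2(c_1^2+b^2)/2\le L/2.
\end{equation}
This is possible because the left-hand side tends to $c_1/(2\widehat V_1)\le L/4$ as $b\to0$.

\medskip\noindent\emph{Step 3: the iterates on the strip.}
For $n\ge1$, let $\ell_n:=e^{-\pi n/2}$. Let $\zeta_n:\R\to[0,1]$ be smooth and supported in $(2\pi n,2\pi n+2\pi)$. It equals $1$ on this interval except within distance $\ell_n$ of the endpoints, and $|\zeta_n^{(i)}|\le C\ell_n^{-i}$ for $i\le3$. Put
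\[
Z_n(\psi):=\sqrt{2b}\,\sin(\psi/2)\,\zeta_n(\psi),\qquad R(\psi):=\sum_nZ_n(\psi)^2-b(1-\cos\psi).
\]
Let $\xi_1,\xi_2,\dots$ now denote the Rademacher functions on $[0,1]$, and let $\xi_0:=1$. On the strip, define
\begin{equation}\label{strip}
u^k(\phi,x):=Y\Big(\sum_{n\ge1}\xi_n(x)Z_n(\theta_k-\phi)\Big).
\end{equation}
This is an orbit with forcing
\[
G(u^k,u^{k+1},\epsilon_k)=c_*+b-b\cos(\theta_k-\phi)+D^k,
\]
where
\[
D^k=R(\theta_k-\phi)+h(u^{k+1})-h(u^k)+\epsilon_k\tilde h_k(u^k).
\]
For PIRL1, $h(v)=\beta v$ and $\tilde h_k(v)=\lambda p\big((v+\epsilon_k)^{p-1}-v^{p-1}\big)/\epsilon_k$. For PG, $h(v)=\beta v+\lambda pv^{p-1}$ and $\tilde h_k=0$. These functions and their first three derivatives are uniformly bounded on the range of \eqref{strip}.

We estimate $D^k$ in $H^1(J)$. At time $t$, only boundedly many of the functions $Z_n(\log t-\cdot)$ are nonzero on $J$. For these \emph{active} indices, $\ell_n\asymp\ell:=t^{-1/4}$. On the relevant range of $\psi$, we have $|Z_n^{(i)}|\le C\ell^{1-i}$ for $1\le i\le3$. Also $|R^{(i)}|\le C\ell^{2-i}$ for $0\le i\le2$, and $R$ is supported on a set of length $O(\ell)$. Thus $R(\log t-\cdot)$ has $H^1$ norm $O(\ell)$, and its $t$-derivative has $H^1$ norm $O(\ell^{1/2}/t)$.

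The functions $Z_n$ have disjoint supports. Hence any smooth function of $u^k$ can be written as $\sum_{n\ge0}\xi_n(x)X_n(\theta_k-\phi)$, by separating its even and odd parts in each $Z_n$. For $n\ge1$, $X_n$ vanishes wherever $Z_n$ does. All $X_n$ are bounded, and $|X_n^{(i)}|\le C\ell^{1-i}$ for $1\le i\le3$. So $X_n(\log t-\cdot)$ and its first two $t$-derivatives have $H^1$ norms $O(1)$, $O(t^{-3/4})$ and $O(t^{-3/2})$. Together with $\epsilon_k\le t_k^{-2}$, this gives
\begin{equation}\label{Dk}
D^k=\sum_{n\ge0}\xi_nD_n^k(\phi),\qquad\|D_n^k\|_{H^1}\le Ct_k^{-1/8},\qquad\|\Delta D_n^k\|_{H^1}\le Ct_k^{-9/8}.
\end{equation}
Here $D_n^k=0$ unless $n=0$ or $n$ is active at $t_k$ or $t_{k+1}$.

\medskip\noindent\emph{Step 4: the operator.}
Let $H_0:=\R\oplus\R^2\oplus\bigoplus_{n\ge0}H^1(J)$ and $\mathbf e(\phi):=(\cos\phi,\sin\phi)$. Let $\delta_n:=\delta_0e^{-\pi n/8}$, so that $\delta_n\asymp t^{-1/16}$ for active $n$. Define $S_0$ through its adjoint:
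\[
S_0^*\big(a,r,(q_n)\big):=\begin{cases}
\delta_0c_0\,a+\tau c_1\,r\cdot\mathbf e(\phi)-\delta_0\,\mathcal Mq_0&\text{on the ring},\\[2pt]
\delta_0(c_*+b)\,a+\tau b\,r\cdot\mathbf e(\phi)+\sum_{n\ge0}\delta_n\xi_nq_n&\text{on the strip}.
\end{cases}
\]
This map is compact into $L^\infty$, because $H^1(J)$ embeds compactly in $L^\infty(J)$ and $\sum\delta_n<\infty$. By \eqref{norm}, we can fix $\delta_0>0$ so small that $\|S_0\|^2<L$. Set
\[
r^k:=\Big(-\frac1{\delta_0},\ \frac{\mathbf e(\theta_k)}\tau,\ \Big(-\frac{D_n^k}{\delta_n}\Big)_{n\ge0}\Big).
\]
By \eqref{Dk}, the last component is negligible. In particular, $\|r^k\|\le C$ and $\|\Delta r^k\|\le C/t_k$.

On the strip, $-S_0^*r^k$ is exactly the forcing of Step 3. On the ring, it equals $g'(V(\theta_k-\phi))-\mathcal MD_0^k$. Lemma~\ref{lem.track} provides an orbit $u_{\rm ring}^k$ for this forcing, with $u^k_{\rm ring}-V(\theta_k-\cdot)$ negligible in $L^\infty$.

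\medskip\noindent\emph{Step 5: the defect.}
The mean of \eqref{strip} over $x$ is $\bar u^k=Y_e\big(b(1-\cos\psi)+R(\psi)\big)$ at $\psi=\theta_k-\phi$. By the bounds on $R$, the difference $\bar u^k-W(\theta_k-\cdot)$ is negligible in $L^\infty$. Let $\iota:H^1(J)\to L^2(J)$ be the embedding. The components of $S_0u^k$ are as follows.
\begin{itemize}
\item The $\R$ component differs negligibly from $a_*:=\delta_0\big(c_0\widehat V_0+(c_*+b)\widehat W_0\big)$.
\item Since $V$ and $W$ are even, the $\R^2$ component differs negligibly from
\[
\tau(c_1\widehat V_1+b\widehat W_1)\,\mathbf e(\theta_k)=\mathbf e(\theta_k)/\tau.
\]
\item The component $n=0$ is $\delta_0\iota^*(\bar u^k-\mathcal Mu^k_{\rm ring})$. It is negligible by \eqref{mirror}.
\item The components $n\ge1$ are $\delta_n\iota^*Y_o(Z_n(\theta_k-\cdot))$. Together they are negligible, because the $Z_n$ are uniformly bounded and Lipschitz and $\delta_n\asymp t_k^{-1/16}$ for active $n$.
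\end{itemize}
With $y_0:=(a_*+1/\delta_0,0,0)$, the defect $r^k-(S_0u^k-y_0)$ is therefore negligible. For large $K$, Lemma~\ref{lem.real} turns $\{u^k\}$ into a sequence of exact iterates, with $\|S\|^2\le L$. The space $\Omega_0\sqcup\Omega_1$ is isomorphic, as a measure space, to a bounded interval.

\medskip\noindent\emph{Step 6: the cluster points.}
Suppose that $u^k\rightharpoonup u^*$ along a subsequence. We may assume that $\theta_k\to\theta$ modulo $2\pi$. On the strip,
\[
u^k-\bar u^k=\sum_{n\ge1}\xi_n\,Y_o\big(Z_n(\theta_k-\phi)\big).
\]
This tends weakly to zero, because the active indices tend to infinity. Its squared norm tends to $\int_JY_o\big(\sqrt{2b}\sin(\psi/2)\big)^2>0$. Hence $u^*=W(\theta-\phi)$ on the strip, and the subsequence does not converge strongly.

Put $z:=\sqrt{2b}\sin((\theta-\phi)/2)$. Since $\nabla f$ is affine and continuous, $-\nabla f(u^*)$ is the limit of the forcing, which is $c_*+z^2$ on the strip. The strict convexity of $g'$ on $(0,\infty)$ gives, for $z\ne0$,
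\[
g'(u^*)=g'\Big(\frac{Y(z)+Y(-z)}2\Big)<c_*+z^2=-\nabla f(u^*).
\]
Thus \eqref{stat} fails almost everywhere on the strip. This proves (i).

For (ii), omit the strip and the $H^1$ components, and take $b=0$ and $D^k=0$. Steps 1, 4 and 5 apply with $H_0=\R^3$, so $\dim H=4$. The sequence $\theta_k$ accumulates at every point modulo $2\pi$. The cluster points are therefore the functions $V(\theta-\cdot)$, extended by zero. They are distinct for distinct $\theta\in[0,2\pi)$, because $\widehat V_1\ne0$.\qed

\subsection{The threshold for the proximal gradient method}

The compactness assertion in part (i) below is essentially due to \cite{NW}. We include a proof so that both sides of the threshold are stated under the same hypotheses.

\begin{corollary}\label{cor}
Fix $p\in(0,1)$, $\alpha,\lambda>0$ and $\beta>\alpha$. Consider PG on the problems that satisfy Assumption~\ref{ass} with $L_f<\beta-\alpha$.
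\begin{enumerate}
\item[(i)] If $\beta\le2\alpha/p$, the iterates are always relatively compact in $L^2$ and all cluster points are stationary. For convex $f$, they converge.
\item[(ii)] If $\beta>2\alpha/p$, there are a least-squares problem in this class and an initial point for which no weak cluster point is stationary.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (ii) follows from Theorem~\ref{thm.neg}. For (i), each step decreases $F$ by at least $\frac12(\beta-\alpha-L_f)\sigma_{k+1}^2$. As in Proposition~\ref{prop.basic}, the iterates are bounded in $L^\infty$, and $\Delta u^k\to0$ almost everywhere. After the first step, nonzero values have modulus at least $s_\beta\ge s_0$. This gives \eqref{crit} and shows that the signs stabilize almost everywhere. The optimality condition of the subproblem then gives \eqref{S}, and Proposition~\ref{prop.crit} applies.
\end{proof}

\section{Conclusion}

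On nonatomic spaces, the finite-dimensional guarantees for PIRL1 fail already for least squares. With geometric perturbations, the iterates can oscillate so that no weak cluster point is stationary. The proximal gradient method can fail in this way exactly when $\beta>2\alpha/p$. Under Assumption~\ref{ass} and \eqref{par}, the random rule \eqref{rule} almost surely restores compactness and stationarity, and gives convergence of the whole sequence for every convex loss.

These results have limits. The rule \eqref{rule} is not monotone and uses arbitrarily fine partitions, so Theorem~\ref{thm.pos} is not a statement about a fixed mesh. It also gives no rate. The operator and the initial point in Theorem~\ref{thm.neg} are finely tuned. We do not know whether the standard methods can fail from a generic initial point, or for a given operator such as the solution operator of the Poisson equation.

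\end{document}
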